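\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sech}{sech}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}_{\tilde\lambda,T}}

\title{\bf A Short Proof of the Oracle Inequality for Sparse-Input Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be fit to data with far more features than observations if its input weights carry a sparse group lasso penalty. Feng and Simon bounded the excess loss and the irrelevant weights of this estimator. Their argument uses a global quadratic margin, metric entropy, chaining, truncation and peeling. We give a self-contained proof that uses none of these, and no concentration inequality for suprema. The main step is to subtract the penalty norm from the empirical process before comparing it with a linear Gaussian process. The resulting supremum is exactly zero except on a rare event, so Markov's inequality suffices. The proof needs only four moments of the response, and for large samples it lowers the explicit sparsity factor from $|S|^{5/2}$ to $|S|$. We also resolve a mismatch between the identifiability condition stated in the original paper and the one used in its proof.
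\end{abstract}

\section{Introduction}

Many prediction problems have a large number $p$ of features, of which only a small set $S$ matters. When the relevant features interact, linear and additive models can be badly biased. For this situation \citet{feng2017} proposed sparse-input neural networks, in which a penalty on the first layer removes whole features from the model.

Their main result is an oracle inequality in two parts. The first part (their Theorem~1) bounds the excess loss and the irrelevant weights on an event where the empirical process is small. The second (their Theorem~2) shows that this event has probability $1-O(1/n)$. For a fixed architecture and sparsity, the excess loss is then of order $n^{-1}\log p$, up to powers of $\log n$.

Here we reprove both parts by elementary arguments. For the first, we read the basic inequality of the estimator in two ways, one suited to estimates near an optimal network and the other to estimates far from it. For the second, we treat all distances from the optimum at once, through a single supremum with the penalty norm subtracted. The only lemma is a comparison inequality, which we prove in a few lines.

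Section~\ref{sec:spinn} recalls the estimator, and Section~\ref{sec:related} compares our argument with earlier ones. Section~\ref{sec:theory} states the guarantees and explains how they contain the original theorems. The proofs are in the Appendix.

\section{Sparse-input neural networks}\label{sec:spinn}

A network with $L$ hidden layers maps an input $z_0=x\in\RR^p$ to the hidden values
\[
z_l=\tanh(\theta_l z_{l-1}+t_l),\qquad l=1,\dots,L .
\]
Its output $f_\eta(x)$ is $\theta_{L+1}z_L+t_{L+1}$ in regression, and the sigmoid of this number in classification. Let $m$ be the width of the first hidden layer. We write the parameter as $\eta=(\theta,\beta)$, where $\theta=\theta_1\in\RR^{m\times p}$ and $\beta\in\RR^d$ collects all other weights and intercepts. Since $\beta$ contains $t_1$, we have $d\ge m$.

For $\alpha\in[0,1]$, the sparse group lasso penalty is
\[
\Omega(\theta)=\sum_{j=1}^p\big\{(1-\alpha)\|\theta_{\cdot j}\|_1+\alpha\|\theta_{\cdot j}\|_2\big\}.
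\]
Let $\ell$ be a nonnegative loss that is differentiable in the prediction, and put $\ell_\eta(x,y)=\ell(y,f_\eta(x))$. With $\PP_n$ the empirical distribution of $n$ observations and $K>0$ a constant, the estimator is any global minimizer
\begin{equation}\label{eq:est}
\hat\eta\in\argmin_{\eta\in\Theta}\big\{\PP_n\ell_\eta+\lambda\Omega(\theta)\big\},
\qquad \Theta=\{(\theta,\beta):\|\beta\|_2\le K\}.
\end{equation}
The set $\Theta$ is convex but unbounded.

\section{Related Work}\label{sec:related}

The proof of \citet{feng2017} adapts the analysis of mixture regression by \citet{stadler2010}. Its entropy calculations can be replaced by a multivariate contraction inequality. \citet{chi2010} and \citet{vdg2013} developed this approach for losses with several linear predictors, and the latter is the closest precedent for our Theorem~\ref{thm:prob}. There, one bounds the expected supremum on a ball, applies a concentration inequality, and combines balls of different radii by peeling. The contraction inequality of \citet{maurer2016} makes the first step elementary but leaves the other two. Peeling can be avoided for convex losses \citep{vdg2007}, which excludes networks. Our argument removes both the concentration and the peeling steps without convexity.

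Several of our ingredients are known. Lemma~\ref{lem:compare} and its proof are due to \citet{maurer2016}, who extended a method of \citet{meir2003}. The symmetrization is classical \citep{pollard1984}. Localizing a process by subtracting a term inside the supremum is the idea behind offset Rademacher complexity \citep{liang2015}, where the term is quadratic, and \citet{vijaykumar2021} uses contraction with such offsets. We subtract a norm instead, and use the fact that a norm cancels a linear process completely once it dominates it.

The cone argument in Theorem~\ref{thm:oracle} is standard for the lasso \citep{buhlmann2011}, and the Taylor expansion on the cone is as in \citet{feng2017}. \citet{beyhum2022} obtain asymptotic rates for nonconvex lasso estimators, linear in the sparsity, by proving consistency and then using local curvature. Our division into near and far estimates is a finite-sample form of that strategy. Feature selection for networks without a Hessian condition is studied by \citet{dinh2020}, for fixed $p$.

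\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Problem Setup and Notation}

We work in the setting of \citet{feng2017}. The observations $(x_i,y_i)$ are independent with law $\PP$, and the covariates have support $\mathcal X\subseteq[-X_{\max},X_{\max}]^p$ with nonempty interior. Permuting hidden nodes and flipping their signs leaves $f_\eta$ unchanged. The set $EQ^*$ of minimizers of $\PP\ell_\eta$ over $\Theta$ is assumed to consist of $Q$ orbits of these symmetries. At every $\eta^*=(\theta^*,\beta^*)\in EQ^*$, the gradient of $\PP\ell_\eta$ vanishes, and so do the columns of $\theta^*$ outside a nonempty set $S$. The excess loss is $\cE(\eta)=\PP\ell_\eta-\PP\ell_{\eta^*}$.

Let $\theta_S$ be $\theta$ with the columns outside $S$ set to zero, and put $\theta_{S^c}=\theta-\theta_S$ and $\eta_S=(\theta_S,\beta)$. Let $\eta^{*(\eta)}$ be a point of $EQ^*$ nearest to $\eta$ in Euclidean distance. It is also nearest to $\eta_S$. We use the norm $N(\eta)=\Omega(\theta)+\|\beta\|_2$ and the constants
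\[
c_1=1-\alpha+\frac{\alpha}{\sqrt m},\qquad a=c_1\sqrt{m|S|}\ge1,\qquad m^*=m|S|+d,\qquad R=K+\max_{\eta^*\in EQ^*}\Omega(\theta^*).
\]
Matrix norms are entrywise. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:norms}
c_1\|\theta\|_1\le\Omega(\theta),\qquad \Omega(\theta_S)\le a\|\theta_S\|_2 .
\end{equation}
For $\tilde\lambda>0$ and $T\ge1$, let $\cT$ be the event that
\[
\big|(\PP_n-\PP)(\ell_\eta-\ell_{\eta^{*(\eta)}})\big|\le T\tilde\lambda\,\big\{\tilde\lambda\vee N(\eta-\eta^{*(\eta)})\big\}
\quad\text{for all }\eta\in\Theta .
\]

\subsection{Results}

The first three conditions concern the curvature, identifiability and smoothness of the expected loss. The constants in all four conditions are understood not to depend on $p$.

\begin{condition}\label{c:hess}
There is $h>0$ such that the Hessian $H$ of $\PP\ell_\eta$ at any point of $EQ^*$ satisfies $\Delta^\top H\Delta\ge h\|\Delta_S\|_2^2$ for every parameter vector $\Delta$.
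\end{condition}

\begin{condition}\label{c:ident}
For each $\epsilon>0$ there is $\chi_\epsilon>0$ such that $\cE(\eta)\ge\chi_\epsilon$ whenever $\eta\in\Theta$ and $\eta^*=\eta^{*(\eta)}$ satisfy $\|\eta_S-\eta^*\|_2\ge\epsilon$ and
\begin{equation}\label{eq:cone}
\Omega(\theta_{S^c})\le 3\,\Omega(\theta_S-\theta^*)+\|\beta-\beta^*\|_2 .
\end{equation}
\end{condition}

Feng and Simon print this condition with $\|\theta_{S^c}\|_1$ on the left of \eqref{eq:cone}. We call that version Condition~$2'$. Their proof, through their Lemma~1 with $c=1/c_1$, applies it with $c_1\|\theta_{S^c}\|_1$ on the left. By \eqref{eq:norms}, Condition~\ref{c:ident} asks no more than their proof uses, and all three versions agree if $\alpha=0$ or $m=1$. Corollary~\ref{cor:original} below also covers the printed version.

\begin{condition}\label{c:third}
All third partial derivatives of $\PP\ell_\eta$ are bounded in absolute value by $G>0$ on $\Theta$.
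\end{condition}

\begin{theorem}\label{thm:oracle}
Assume Conditions~\ref{c:hess}--\ref{c:third}. Let $\lambda\ge2T\tilde\lambda$ and $0<\epsilon\le\epsilon_*:=h/\{84\,G(m^*)^{3/2}\}$. On $\cT$, every solution of \eqref{eq:est} satisfies
\begin{equation}\label{eq:oracle}
\cE(\hat\eta)+2(\lambda-T\tilde\lambda)\,\Omega(\hat\theta_{S^c})
\le(\lambda+T\tilde\lambda)^2\max\Big\{1,\ \frac{8a^2}{h},\ \frac{R^2}{\chi_\epsilon}\Big\}.
\end{equation}
The last entry of the maximum can be omitted if $(\lambda+T\tilde\lambda)R<\chi_\epsilon$.
\end{theorem}

The probability of $\cT$ is controlled by a bound on first derivatives.

\begin{condition}\label{c:grad}
Regard the loss as a function of $z_1$ and of the parameters $(\theta_l,t_l)_{l\ge2}$. For all $\eta\in\Theta$ and $x\in\mathcal X$, its partial derivatives at $z_1=\tanh(\theta x+t_1)$ are bounded in absolute value by $M(y)=M_1(|y|+M_0)$, where $M_0,M_1>0$.
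\end{condition}

\begin{theorem}\label{thm:prob}
Assume Condition~\ref{c:grad}, and let $v\ge1$ satisfy $\PP M^4\le v^4$. Put $\kappa=(X_{\max}/c_1)\vee\sqrt d$. If $n\ge2$, $T\ge1$ and
\begin{equation}\label{eq:level}
\tilde\lambda\ge48\,v\kappa\sqrt{\frac{d\log(npQ)}{n}},
\end{equation}
then $\Pr(\cT)\ge1-(K+2)/n$.
\end{theorem}

The moment assumption says that $\PP Y^4<\infty$, which is automatic in classification. In regression, Feng and Simon assume sub-gaussian noise and leave the size of the regression function implicit. Their Lemma~5 applies a sub-gaussian tail bound to $Y$ itself, which is more than we need.

The original statements, with their constants, now follow.

\begin{corollary}[Theorems 1 and 2 of \citealp{feng2017}]\label{cor:original}
For $C_1>0$ put
\[
\epsilon_0=\frac{h\,c_1^3}{C_1G\,(a+\sqrt{m^*})^3},\qquad C_0^2=\frac1{\epsilon_0}\vee\frac{C_1^2R^2}{\chi_{\epsilon_0}} .
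\]
\begin{enumerate}
\item[(a)] Assume Conditions~\ref{c:hess}--\ref{c:third} and take $C_1=\max\{84,\,8/G,\,h/G\}$, which equals $84$ for squared-error regression and logistic classification. On $\cT$, for all $\lambda\ge2T\tilde\lambda$,
\begin{equation}\label{eq:original}
\cE(\hat\eta)+2(\lambda-T\tilde\lambda)\,\Omega(\hat\theta_{S^c})\le(\lambda+T\tilde\lambda)^2a^2C_0^2 .
\end{equation}
\item[(b)] If Condition~$2'$ replaces Condition~\ref{c:ident}, then \eqref{eq:original} still holds for some $C_1$ that does not depend on $n$, $\lambda$, $\tilde\lambda$, $T$ or the sample. The value in (a) remains valid whenever $\lambda+T\tilde\lambda\le3c_1(\lambda-T\tilde\lambda)$.
\item[(c)] Assume Condition~\ref{c:grad} and $\PP Y^4<\infty$. Fix any $c_0>0$, let $c_2=m+K\sqrt d+X_{\max}/c_1$, and take
\[
\tilde\lambda=c_0M_1(m+K\sqrt d)\sqrt{\frac{\log n}{n}}
\Big\{\sqrt{\log Q}+\frac{X_{\max}}{c_1}\log(nc_2)\sqrt{\log(c_2p)}\Big\}.
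\]
Then $\Pr(\cT)\ge1-C/n$ for all $T\ge1$, where $C$ depends only on $c_0$, $m$, $d$, $K$, $\alpha$, $X_{\max}$, $M_1$ and $v$.
\end{enumerate}
\end{corollary}

In the first claim of (b), $C_1$ may depend on $\PP$, and through it on $p$. Appendix~\ref{app:example} shows that under the printed condition the dependence on $\PP$ cannot be removed in general. This is why we prefer Condition~\ref{c:ident}.

To read off rates, take $T=1$, equality in \eqref{eq:level}, and $\lambda=2\tilde\lambda$. Once $n$ is large enough that $3\tilde\lambda R<\chi_{\epsilon_*}$, Theorems~\ref{thm:oracle} and \ref{thm:prob} give, with probability at least $1-(K+2)/n$,
\[
\cE(\hat\eta)\le C'\,\frac{|S|\log(npQ)}{n},\qquad
\|\hat\theta_{S^c}\|_1\le C'\,|S|\sqrt{\frac{\log(npQ)}{n}} .
\]
Here $C'$ depends only on $h$, $v$, $m$, $d$ and $X_{\max}$. The original rates have the factor $|S|^{5/2}$ in place of $|S|$. In both analyses, the constants in the conditions may themselves depend on $|S|$.

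\section{Discussion}

The proof of Theorem~\ref{thm:prob} uses little about networks. The loss is Lipschitz in a fixed number of linear predictors, and its oscillation over $\Theta$ has an envelope with four moments. The same argument should therefore be useful for other nonconvex models with these two properties.

Two limitations of the original theory remain. The guarantees concern a global minimizer of a nonconvex criterion. They also depend on $\chi_\epsilon$, which is hard to evaluate for a given design, although in the rates above it affects only the sample size at which they take hold.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Write $\mu=T\tilde\lambda$ and $\Lambda=\lambda+\mu$, so that $\mu\le\Lambda/3\le\lambda-\mu$. Let $\eta^*=\eta^{*(\hat\eta)}$, $\Delta=\hat\eta-\eta^*$, $\cE=\cE(\hat\eta)$ and
\[
b=\|\hat\beta-\beta^*\|_2,\qquad u=\Omega(\hat\theta_S-\theta^*),\qquad w=\Omega(\hat\theta_{S^c}),\qquad r=\|\Delta_S\|_2 .
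\]
Then $N(\Delta)=b+u+w$ and $\Omega(\theta^*)-\Omega(\hat\theta)\le u-w$. Comparing the criterion at $\hat\eta$ and $\eta^*$ gives, on $\cT$,
\begin{equation}\label{eq:basic}
\cE+\lambda\Omega(\hat\theta)\le\mu\{\tilde\lambda\vee N(\Delta)\}+\lambda\Omega(\theta^*).
\end{equation}
If $N(\Delta)\le\tilde\lambda$, then $\cE+2\lambda w\le\mu\tilde\lambda+\lambda(u+w)\le\Lambda\tilde\lambda\le\Lambda^2$, and we are done. Otherwise we insert into \eqref{eq:basic} first $N(\Delta)=b+u+w$ and then $N(\Delta)\le2K+\Omega(\hat\theta)+\Omega(\theta^*)$. This gives
\begin{align}
\cE+(\lambda-\mu)w&\le\tfrac13\Lambda(b+3u),\label{eq:near}\\
\cE+(\lambda-\mu)\Omega(\hat\theta)&\le\Lambda R.\label{eq:far}
\end{align}
By \eqref{eq:near} and \eqref{eq:norms}, $w\le b+3u\le4ar$. In particular, $\hat\eta$ satisfies \eqref{eq:cone}.

\paragraph{Case 1: $r\ge\epsilon$.}
Condition~\ref{c:ident} gives $\cE\ge\chi_\epsilon$, which by \eqref{eq:far} is impossible if $\Lambda R<\chi_\epsilon$. In general, doubling \eqref{eq:far} and subtracting $\cE$ yields
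\[
\cE+2(\lambda-\mu)w\le2\Lambda R-\chi_\epsilon\le\Lambda^2R^2/\chi_\epsilon .
\]

\paragraph{Case 2: $r<\epsilon$.}
Since $a/c_1\le\sqrt{m^*}$, we have $\|\Delta\|_1\le\sqrt{m^*}\,r+w/c_1\le5\sqrt{m^*}\,r$. Taylor's formula at $\eta^*$, Conditions~\ref{c:hess} and \ref{c:third}, and $r\le\epsilon_*$ give
\[
\cE\ge\frac h2r^2-\frac{125}{6}G(m^*)^{3/2}r^3\ge\frac h4r^2 .
\]
Doubling \eqref{eq:near} and subtracting $\cE$ yields
\[
\cE+2(\lambda-\mu)w\le\frac83\Lambda ar-\frac h4r^2\le\frac{64\Lambda^2a^2}{9h}\le\frac{8\Lambda^2a^2}{h}.
\]
This proves \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:prob}}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of everything else. In \citet{maurer2016}, the function $F$ below serves to carry an induction. We keep it in the conclusion.

\begin{lemma}\label{lem:compare}
Let $F,g_i$ be bounded real functions and $u_i$ bounded $\RR^k$-valued functions on a set, for $i=1,\dots,n$. Let $\gamma_i$ be independent, symmetric, integrable random vectors such that $|g_i(\eta)-g_i(\eta')|\le\EE|\langle\gamma_i,u_i(\eta)-u_i(\eta')\rangle|$ for all $\eta,\eta'$. Then
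\[
\EE\sup\Big\{F+\sum_i\sigma_ig_i\Big\}\le\EE\sup\Big\{F+\sum_i\langle\gamma_i,u_i\rangle\Big\}.
\]
\end{lemma}

\begin{proof}
Suppose $n=1$ and drop the index. For any $\eta,\eta'$,
\begin{align*}
(F+g)(\eta)+(F-g)(\eta')
&\le\EE\big[F(\eta)+F(\eta')+|\langle\gamma,u(\eta)-u(\eta')\rangle|\big]\\
&\le\EE\big[\sup\{F+\langle\gamma,u\rangle\}+\sup\{F-\langle\gamma,u\rangle\}\big].
\end{align*}
Take the supremum over $\eta,\eta'$, use the symmetry of $\gamma$, and divide by two. For general $n$, replace the summands one at a time, conditioning on the others and absorbing them into $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Define the linear map $A_x\eta=(\theta x,\beta)\in\RR^{m+d}$. By \eqref{eq:norms}, $\|A_x\eta\|_1\le\kappa N(\eta)$. Along a segment in $\Theta$, each coordinate of $z_1$ is the hyperbolic tangent of an affine function. Its total variation is therefore at most $2$, and at most the change in its argument. Integrating Condition~\ref{c:grad} along the segment gives
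\begin{equation}\label{eq:lip}
|\ell_\eta-\ell_{\eta'}|(x,y)\le M(y)\min\big\{\|A_x(\eta-\eta')\|_1,\ D\big\},
\end{equation}
where $D=2d(1+K)\ge2m+2K\sqrt d$. It suffices to treat $T=1$. Put $\rho=\tilde\lambda/6$ and $s=4v\kappa\sqrt{d/n}$, so that $\rho\ge2s\sqrt{\log(npQ)}\ge s$.

\medskip\noindent\textbf{Step 1: symmetrization.}
Let $\Xi$ contain one point from each of the $Q$ orbits in $EQ^*$. For $\eta^*\in\Xi$ define
\[
V_{\eta^*}=\sup_{\eta\in\Theta}\Big\{\frac1n\sum_i\sigma_i(\ell_\eta-\ell_{\eta^*})(x_i,y_i)-\rho N(\eta-\eta^*)\Big\}.
\]
This is measurable by continuity in $\eta$, and nonnegative because $\eta=\eta^*$ is allowed.

The network symmetries are linear and preserve $\Theta$, $N$ and $\ell_\eta$. So if $\cT$ fails, there are $\eta^*\in\Xi$ and $\eta\in\Theta$ such that $g=\ell_\eta-\ell_{\eta^*}$ and $\Delta=\eta-\eta^*$ satisfy
\[
|(\PP_n-\PP)g|>6\rho\{\tilde\lambda\vee N(\Delta)\}.
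\]
Let $\PP_n'$ be the empirical distribution of an independent sample $(x_i',y_i')_{i\le n}$. By \eqref{eq:lip}, $\PP g^2\le v^2\kappa^2N(\Delta)^2$. Chebyshev's inequality then gives $|(\PP_n'-\PP)g|\le2\rho N(\Delta)$ with conditional probability at least $1/2$, and in that case
\[
|(\PP_n-\PP_n')g|>4\rho\{\tilde\lambda\vee N(\Delta)\}\ge2\rho\{\tilde\lambda+N(\Delta)\}.
\]
Exchanging the $i$th points of the two samples whenever $\sigma_i=-1$ does not change their joint law. After this exchange, the last display forces one of the four sums $\pm n^{-1}\sum_i\sigma_ig(x_i,y_i)$ and $\pm n^{-1}\sum_i\sigma_ig(x_i',y_i')$ to exceed $\rho\{\tilde\lambda+N(\Delta)\}$. These four processes have the same law, so
\begin{equation}\label{eq:sym}
1-\Pr(\cT)\le8\Pr\Big(\max_{\eta^*\in\Xi}V_{\eta^*}>6\rho^2\Big).
\end{equation}

\medskip\noindent\textbf{Step 2: comparison with a linear process.}
Fix $\eta^*\in\Xi$ and condition on a sample with $\PP_nM^2\le4v^2$. By \eqref{eq:lip}, the average in $V_{\eta^*}$ is at most $2vD$. We may therefore restrict the supremum to $N(\eta-\eta^*)\le2vD/\rho$.

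Let $\gamma_i$ be independent centered Gaussian vectors in $\RR^{m+d}$ with covariance $4dI$. Since $m\le d$, we have $\EE|\langle\gamma_i,u\rangle|=\sqrt{8d/\pi}\,\|u\|_2\ge\|u\|_1$. By \eqref{eq:lip}, Lemma~\ref{lem:compare} applies with $F(\eta)=-\rho N(\eta-\eta^*)$ and $u_i(\eta)=n^{-1}M(y_i)A_{x_i}(\eta-\eta^*)$. It gives
\[
\EE_\sigma V_{\eta^*}\le\EE_\gamma\sup_{N(\Delta)\le2vD/\rho}\big\{\langle W,\Delta\rangle-\rho N(\Delta)\big\},
\qquad W=\frac1n\sum_iM(y_i)A_{x_i}^\top\gamma_i .
\]
Split $W=(W_\theta,W_\beta)$ in the same way as $\eta$, and put $Z=(W_\theta/c_1,\sqrt d\,W_\beta)$. By \eqref{eq:norms}, $\langle W,\Delta\rangle\le\|Z\|_\infty N(\Delta)$. The last supremum is thus at most $(2vD/\rho)(\|Z\|_\infty-\rho)_+$.

The $mp+d\le2dp$ coordinates of $Z$ are centered Gaussians with variance at most $4d\kappa^2\,\PP_nM^2/n\le s^2$. Each therefore satisfies $\EE\big[|Z_k|\,1\{|Z_k|>\rho\}\big]\le s\,e^{-\rho^2/(2s^2)}\le\rho\,(npQ)^{-2}$. Summing over coordinates,
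\begin{equation}\label{eq:mean}
\EE_\sigma V_{\eta^*}\le\frac{4vDdp}{(npQ)^2}=\frac{8(1+K)vd^2}{n^2pQ^2}.
\end{equation}

\medskip\noindent\textbf{Step 3: Markov's inequality.}
By Chebyshev's inequality, $\Pr(\PP_nM^2>4v^2)\le1/(9n)$. For all other samples, apply Markov's inequality and \eqref{eq:mean} to each of the $Q$ variables in \eqref{eq:sym}. Since $\rho^2\ge s^2\ge16v^2d^2/n$ and $v\ge1$,
\[
1-\Pr(\cT)\le\frac{8}{9n}+\frac{8Q}{6\rho^2}\cdot\frac{8(1+K)vd^2}{n^2pQ^2}
\le\frac8{9n}+\frac{2(1+K)}{3n}\le\frac{K+2}{n}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}

(a) We have $\epsilon_0\le h/\{C_1G(m^*)^{3/2}\}\le\epsilon_*$ and $1/\epsilon_0\ge C_1G/h\ge1\vee(8/h)$. Since $a\ge1$, Theorem~\ref{thm:oracle} with $\epsilon=\epsilon_0$ gives \eqref{eq:original}.

For the squared-error and logistic losses, the second derivative of the loss in $\theta_{L+1}z_L+t_{L+1}$ is at most $c$, with equality at zero, where $c=2$ and $c=1/4$ respectively. Condition~\ref{c:hess} in the direction of $t_{L+1}$ gives $h\le c$. At $\eta=0$, the mixed third derivative in $t_{L+1}$, one output weight, and the intercept of the corresponding node equals $c$. Hence $G\ge c$, and $C_1=84$.

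\medskip\noindent
(b) Condition~\ref{c:ident} was used only to bound $\cE(\hat\eta)$ from below in Case~1. If $\Lambda\le3c_1(\lambda-\mu)$, then \eqref{eq:near} gives $\|\hat\theta_{S^c}\|_1\le w/c_1\le b+3u$, so Condition~$2'$ supplies the same bound. In general, take $\epsilon=\epsilon_*$. In Case~1, \eqref{eq:far} places $\hat\eta$ in the set
\[
\{\eta\in\Theta:\ \Omega(\theta)\le3R,\ \operatorname{dist}(\eta_S,EQ^*)\ge\epsilon_*\}.
\]
This set is compact and disjoint from $EQ^*$, so $\cE\ge\chi'$ on it for some $\chi'>0$. Thus \eqref{eq:oracle} holds with $\chi'$ in place of $\chi_\epsilon$. Now choose $C_1$ so large that $1/\epsilon_0\ge\max\{1,8/h,R^2/\chi'\}$.

\medskip\noindent
(c) Since $c_2>1$, for $n\ge3$ the product $\log(nc_2)\sqrt{\log(c_2p)}$ is at least $\sqrt{\log p}$ and at least $\sqrt{\log c_2\,\log n}$. The ratio of the given $\tilde\lambda$ to the right side of \eqref{eq:level} is therefore at least $c\sqrt{\log n}$, where $c>0$ depends only on the listed constants. So \eqref{eq:level} holds for all $n\ge n_0$, with $n_0$ depending only on $c$. Take $C=n_0\vee(K+2)$. \qed

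\subsection{An example for Condition $2'$}\label{app:example}

This example is not used in the proofs above. It gives distributions that satisfy Conditions~\ref{c:hess}, $2'$ and \ref{c:third} with common constants, but for which no common $C_1$ works in \eqref{eq:original}.

Take $L=1$, $m=100$, $p=2$, $S=\{1\}$, $\alpha=1$, the regression output, and $\ell(y,z)=(y-z^2)^2$. Fix distinct $\omega_1,\dots,\omega_m\in[1,2]$ and set
\[
\phi(u)=\sum_k\omega_k\tanh(\omega_ku),\qquad Y=\phi(X_1)^2,\qquad K=2\|\omega\|_2 .
\]
Under $\PP^0$, let $X=(U,\pm2U)$, with $U$ uniform on $[0,1]$ and an independent uniform sign. Under $\PP^\delta$, for $0<\delta\le1/2$, draw $X$ from $\PP^0$ with probability $1-\delta$, and uniformly from $[-2,2]^2$ otherwise. Conditions~\ref{c:third} and \ref{c:grad} hold uniformly in $\delta$ by boundedness.

We use the following theorem of \citet{sussmann1992}. Suppose a $\tanh$ network with one hidden layer has nonzero output weights, and its nodes have nonconstant arguments, no two equal up to sign. Then no network with fewer nodes computes the same function, and any network of equal size that does is obtained from it by permutations and sign flips.

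A network with zero $\PP^0$-risk equals $\phi(u)$ or $-\phi(u)$ on each segment $(u,\pm2u)$, by analyticity. By Sussmann's theorem, its intercepts vanish, its vector $\xi$ of output weights is a signed permutation of $\omega$, and each of $\theta_{\cdot1}+2\theta_{\cdot2}$ and $\theta_{\cdot1}-2\theta_{\cdot2}$ equals $\xi$ or $-\xi$. Hence $(\theta_{\cdot1},\theta_{\cdot2})$ is $(\pm\xi,0)$ or $(0,\pm\xi/2)$. Networks of the first kind form $EQ^*$ for every $\delta>0$. Call those of the second kind \emph{decoys}.

\paragraph{Condition $2'$.}
An optimum nearest to a decoy has the same $\beta$, so the printed cone inequality at a decoy reads $\|\omega\|_1/2\le3\|\omega\|_2$. This is false, because $\|\omega\|_1^2\ge100\|\omega\|_1\ge50\|\omega\|_2^2$. As $EQ^*$ is finite, the inequality also fails in a neighborhood of each decoy.

Next, any sequence with $\PP^0$-risk tending to zero is bounded. Otherwise some slope diverges on one of the two segments, along a subsequence, and that node tends to a constant for $u>0$. A further subsequential limit would then represent $\pm\phi$ with fewer than $m$ nodes. Such sequences therefore accumulate only at optima and decoys. It follows that the $\PP^0$-risk is bounded away from zero on the set in Condition~$2'$. Since $\cE(\eta)=\PP^\delta\ell_\eta\ge\PP^0\ell_\eta/2$, the condition holds uniformly in $\delta$.

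\paragraph{Condition \ref{c:hess}.}
The Hessian at an optimum dominates $4\,\PP^0[\phi(X_1)^2\,\nabla_\eta f\,\nabla_\eta f^\top]$. The functions $1$, $\tanh(\omega_ku)$, $\sech^2(\omega_ku)$ and $u\sech^2(\omega_ku)$ are linearly independent over $\RR$. Indeed, only those with index $k$ have a pole at $u=\mathrm i\pi/(2\omega_k)$. In a vanishing combination, the double pole at this nonreal point forces the coefficients of the last two to be zero, and the simple pole then does the same for $\tanh(\omega_ku)$. Applying this on both segments shows that the matrix is positive definite. It does not depend on $\delta$.

\paragraph{Failure of the bound.}
Let $\lambda\to0$ with $T=1$ and $\delta=\tilde\lambda=\lambda^2$. Choose $n$ so large that $\cT$ has positive probability, as Theorem~\ref{thm:prob} permits. On this event a decoy has empirical risk $O(\delta+\tilde\lambda)=O(\lambda^2)$, and its penalty is $\lambda\|\omega\|_2/2$. Hence $\|\hat\theta_{\cdot1}\|_2\le\Omega(\hat\theta)\le\|\omega\|_2/2+O(\lambda)$. For small $\lambda$ it follows that $\|\hat\theta_{\cdot1}-\theta^*_{\cdot1}\|_2\ge1$ for every optimum.

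If \eqref{eq:original} held with a common $C_1$, we would have $\cE(\hat\eta)=O(\lambda^2)$ and $\|\hat\theta_{\cdot2}\|_1=O(\lambda)$. Condition~$2'$ would then apply to $\hat\eta$ with $\epsilon=1$ and give $\cE(\hat\eta)\ge\chi_1$, a contradiction.

\end{document}
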